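# ON THE NEED FOR AN INITIAL DISTRIBUTION IN REPRODUCTIVE PLANS

Claude

*Autonomous unpublished manuscript*

In outline, the problem treated here has two ingredients:

$\mathfrak J$, a measurable space of plans, each of which earns a rank in $[0,1]$ in every period;

$\mathcal F$, a nonempty family of nonempty measurable subsets of $\mathfrak J$, the sets of plans that count as non-negligible.

The plans may be genotypes, programs or advisers. A procedure mixes them, period by period, and tries to earn nearly as much as the worst member of the best set in $\mathcal F$. In the parenthetical version of Holland's theorem (*A new kind of turnpike theorem*, Bull. Amer. Math. Soc. **75** (1969), no. 6), $\mathcal F$ consists of the sets of measure exceeding $\epsilon$ under an initial distribution $P_0$. (I read the inner "lub" there as "glb"; otherwise $\epsilon$ plays no part.) Thus $P_0$ serves twice: it says which sets matter, and it is the population from which reproduction starts. Suppose instead that the sets which matter are prescribed outright. Can any procedure then do better than reproduction from a well-chosen $P_0$?

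To be precise, fix a known horizon $T$. An *environment* $E$ is a sequence of measurable functions $\mu_1,\dots,\mu_T\colon\mathfrak J\to[0,1]$. Put $G_t=\mu_1+\dots+\mu_t$. A *procedure* $\sigma$ chooses a probability measure $p_t$ on $\mathfrak J$ as a function of $\mu_1,\dots,\mu_{t-1}$. As in Holland's proof, a mixture earns the average rank of its components. The loss relative to $F$ and the least loss that can be guaranteed are

$$N_E(\sigma,F)=\inf_{\tau\in F}G_T(\tau)-\sum_{t=1}^T\int\mu_t\,dp_t,\qquad V_T(\mathcal F)=\inf_\sigma\ \sup_E\ \sup_{F\in\mathcal F}N_E(\sigma,F).$$

Constant ranks show that $V_T\ge0$. Define the *index* $K=K(\mathcal F)\in[1,\infty]$ by

$$\frac1K=\sup_{P}\ \inf_{F\in\mathcal F}P(F),$$

where $P$ runs over probability measures on $\mathfrak J$. (For finite $\mathfrak J$, $K$ is the fractional transversal number of $\mathcal F$, and $1/K$ is Kelley's intersection number.)

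This note shows that, for large $K$, the answer changes at the horizon $T=K^2$. Put $M=\min(K,\sqrt T)$. Every family satisfies

$$\sqrt{(T/2)\ln M}-o(\sqrt T)\ \le\ V_T(\mathcal F)\ \le\ \sqrt{(T/2)\ln K},$$

where the error term is uniform as $M\to\infty$. The upper bound is the familiar one for reproduction, so reproduction is optimal to within $o(\sqrt T)$ when $T\ge K^2$ and $K\to\infty$. The lower bound is attained, to the same accuracy, for each integer $K$ and for $K=\infty$. In particular there is a family for which the worst-case loss of every reproductive plan is $T$, while another procedure loses only about $\frac12\sqrt{T\ln T}$. No family with $K=\infty$ allows asymptotically less.

In present terminology $V_T$ is a minimax regret for prediction with expert advice. The closest lower bounds I know concern two special families. For singletons they are due to Cesa-Bianchi, Freund, Haussler, Helmbold, Schapire and Warmuth (J. ACM, 1997) and Orabona and Pál (arXiv:1511.02176). For all subsets of a given size in a finite set, $V_T$ is the quantile regret of Chaudhuri, Freund and Hsu (NIPS 2009). Lower bounds for it are due to Negrea, Bilodeau, Campolongo, Orabona and Roy (arXiv:2110.14804) and Freund, Harvey, Portella, Qi and Wang (arXiv:2602.08151). These arguments rank the plans by independent coins. They carry over to families with many disjoint members, but a family of infinite index need not have even two disjoint members. Drenska and Kohn (arXiv:1904.11401) describe the scaling limit for general symmetric monotone benchmarks, with finitely many plans, by a differential equation. Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev (arXiv:2101.09054) use fractional covers to bound regret from above. I know of no earlier lower bound in terms of $K$ alone.

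A *reproductive plan* will mean a procedure of the form

$$dp_t\ \propto\ \prod_{s<t}f(\mu_s(\tau))\,dP_0,$$

with $f$ positive and strictly increasing on $[0,1]$. (Holland's $f$ is affine, once his ranks are rescaled. His product also includes the current period, which is excluded here because it is not yet observed.) Let $U_T(\mathcal F)$ be defined like $V_T(\mathcal F)$, with $\sigma$ restricted to reproductive plans. The first lemma determines what these plans achieve. Part (i) is standard, and the environment in (iii) is of the kind used by Gravin, Peres and Sivan (arXiv:1607.02834).

**LEMMA 1.** (i) $V_T\le U_T\le\sqrt{(T/2)\ln K}$.

(ii) *If $K=\infty$, then $U_T=T$.*

(iii) *If $K\to\infty$ with $\ln K=o(T)$, then $U_T\sim\sqrt{(T/2)\ln K}$, whatever the families.*

PROOF. With $f(x)=e^{\eta x}$, Hoeffding's lemma gives

$$\ln P_0(F)+\eta\inf_FG_T\ \le\ \ln\int e^{\eta G_T}dP_0\ \le\ \eta\sum_t\int\mu_t\,dp_t+\eta^2T/8 .$$

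Optimizing $P_0$ and $\eta$ proves (i).

Now fix any $P_0$ and $f$, and put $\eta=\ln(f(1)/f(0))$. If $\mu_t=1_F$ throughout, then $p_t(F)\le e^{\eta T}P_0(F)$. This proves (ii).

For (iii), put $R=\sqrt{(T/2)\ln K}=o(T)$ and choose $F$ with $P_0(F)\le2/K$. We may assume $P_0(F)>0$, since otherwise a loss of $T$ can be forced. The log-odds of $F$ start at $-a$, where $a\ge\ln(K/2-1)$. Take $\mu_t=1_F$ until they are nonnegative. This takes $t_0=\lceil a/\eta\rceil$ periods, each adding more than $1/2$ to the loss, so we may assume $t_0<2R$. With $\psi(\lambda)=1/(1+e^{-\lambda})$, these periods cost at least

$$\eta^{-1}\int_0^a\psi\ \ge\ (a-\ln2)/\eta.$$

The log-odds are now some $\lambda\in[0,\eta)$. Alternate $1-1_F$ and $1_F$, giving an unpaired last period rank zero. Each pair costs $\psi(\lambda)-\psi(\lambda-\eta)\ge\frac12\tanh(\eta/2)$. The loss is therefore at least

$$(1-o(1))\Big(\frac{\ln K}{\eta}+\frac T4\tanh\frac\eta2\Big).$$

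Either the second term exceeds $R$, or $\eta=o(1)$ and the inequality of the means gives $(1-o(1))R$. ▲

The same computation, applied to a uniform distribution on $n$ procedures, gives a procedure whose total rank is at least that of the best of them minus $\sqrt{(T/2)\ln n}$.

The difficulty in bounding $V_T$ from below is that the environment must reward *every* member of some $F$, although a plan may belong to many of the competing sets. It will do so by letting the sets themselves reproduce, without selection. After a while each plan has either been well rewarded or belongs to few of the surviving sets.

For large $M$ put

$$L=\ln M,\qquad m=\lfloor M^2/L^2\rfloor,\qquad j=2ML,\qquad B=L^3,\qquad H=3ML^4,\qquad g=m/H.$$

Start a population from founders $1,\dots,m$ and run it for $m$ generations. In each generation every individual is *active* with probability $1/H$. An active individual dies or splits in two with equal probability, and an inactive one survives. All these choices are independent.

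For a set $A$ of founders, let $Z_s(A)$ be the number of their descendants after $s$ generations, with $Z_0(A)=|A|$. Let $a_s(A)$ be the number of their descendants active in generation $s$. Call generation $s$ *open* for $A$ if $Z_{s'}(A)<H$ for all $s'<s$, and put

$$\Delta(A)=\sum_{s\text{ open for }A}a_s(A)\,1\{a_s(A)>B\}.$$

Call founder $i$ *prolific* if $Z_m(\{i\})\ge g/2$.

**LEMMA 2.** *If $M$ is large enough, then with probability at least $1-3/M$ both of the following hold:*

(i) *$\Delta(A)\le3Lj$ for every $A$ with $|A|\le j$;*

(ii) *at least $M$ founders are prolific.*

PROOF. In an open generation, $a=a_s(A)$ is conditionally binomial with mean at most $1$. Hence, conditionally on the past,

$$\mathbf E\,e^{a1\{a>B\}}\le1+e^{-B}\,\mathbf E\,e^{2a}\le1+e^{7-B}.$$

It follows that $\mathbf E\,e^{\Delta(A)}\le\exp(me^{7-B})\le2$. There are at most $(m+1)^j\le e^{2Lj}$ sets $A$ with $|A|\le j$. So (i) fails with probability at most $2e^{-Lj}\le1/M$.

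For a single founder, the increment $Z_{s+1}-Z_s$ is conditionally symmetric with variance $Z_s/H$. Thus

$$\mathbf EZ_s=1,\qquad \mathbf EZ_s^2=1+s/H,\qquad \mathbf EZ_{s+1}^3=\mathbf EZ_s^3+3\,\mathbf EZ_s^2/H .$$

Consequently $\mathbf EZ_m^3\le3(1+g)^2$ and $\mathbf E[Z_m^2;\,Z_m\ge g/2]\ge(1+g)/2$. By Hölder's inequality, the founder is prolific with probability at least $1/(72(1+g))$. Since $g\ge1$, the number of prolific founders is binomial with mean at least $H/144\ge2M$. By Chebyshev's inequality, (ii) fails with probability at most $2/M$. ▲

Throughout, $C$ and the constants implied by $O$ are absolute.

**THEOREM 1.** *For every $\mathfrak J$, $\mathcal F$ and $T$ with $M=\min(K,\sqrt T)\ge2$,*

$$V_T(\mathcal F)\ \ge\ \sqrt{(T/2)\ln M}-C\sqrt T\,(\ln M)^{-1/7}.$$

PROOF. Since $V_T\ge0$, we may assume that $M$ is large. Fix $\sigma$. Write $\mu_t=(1+x_t)/2$ with $|x_t|\le1$, and let $X$ denote the running total of the $x_t$. It suffices to construct a random environment, with finitely many outcomes, such that

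$$\mathbf E\Big[\sup_{F\in\mathcal F}\inf_FX_T-\sum_t\int x_t\,dp_t\Big]\ \ge\ \sqrt{2TL}-O(\sqrt T\,L^{-1/6}\ln L).\tag{1}$$

Put $u=\lfloor\sqrt T/M\rfloor$, so that $\sqrt T/2\le uM\le\sqrt T$. The construction has three phases.

*The first phase recruits $m$ sets.* Start a counter at $0$. Whenever it is $0$, choose $F\in\mathcal F$ with $p_t(F)\le2/M$, which is possible because $M\le K$. Put $x_t=1_F$ and move the counter to $1$. Call this a *recruiting period*. While the counter lies strictly between $0$ and $u$, put $x_t=\pm1_F$ for the last chosen $F$, with a fair sign, and move the counter by that sign. When the counter reaches $u$, call the current set $F_1$.

The discarded sets have contributed nothing, so $X=u1_{F_1}$. The counter moves like the absolute value of a simple random walk. The expected duration is therefore $u^2$, and the expected number of recruiting periods is $u$.

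Repeat this to obtain $F_2,\dots,F_m$. Then

$$X(\tau)=u|A(\tau)|,\qquad\text{where } A(\tau)=\{i:\tau\in F_i\}.$$

From now on $x_t(\tau)$ depends on $\tau$ only through $A(\tau)$, and so is measurable.

*The second phase runs the population of Lemma 2.* In generation $s$, draw the active individuals and give each an independent fair sign $d$. If $|A|\le j$, the generation is open for $A$, and $a_s(A)\le B$, let $y_s(A)$ be $B^{-1}$ times the sum of the signs of the active descendants of $A$. Otherwise let $y_s(A)=0$. Thus $|y_s|\le1$.

Play $x_t(\tau)=\xi_t\,y_s(A(\tau))$, with fresh fair signs $\xi_t$, until their sum reaches $\zeta u$ for some $\zeta=\pm1$. The expected duration is again $u^2$. An active individual splits if $\zeta d=1$ and dies otherwise. The population then has the law of Lemma 2. When the three conditions on $A=A(\tau)$ hold, the generation adds exactly

$$(u/B)\big(Z_s(A)-Z_{s-1}(A)\big)$$

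to $X(\tau)$.

Abandon the construction, putting $x_t=0$ thereafter, in any of three cases:

- the first two phases have used $\lfloor T/L\rfloor$ periods without finishing;
- on drawing the active individuals, the running value of some $\Delta(A)$ with $|A|\le j$ exceeds $3Lj$;
- the second phase ends with fewer than $M$ prolific founders.

The counters, walks and population can be generated in advance, independently of $\sigma$. Their total expected duration is $2mu^2\le2T/L^2$. By Markov's inequality and Lemma 2, abandonment has probability at most $3/L$.

Let $A=A(\tau)$. If $|A|>j$, then $X(\tau)$ stays at $u|A|\ge L\sqrt T$ throughout the second phase. If $|A|\le j$, the open generations in which $a_s(A)>B$ change the number of descendants by at most $3Lj$ in all. After each completed open generation we therefore have

$$X(\tau)\ \ge\ u|A|+\frac uB\big(Z_s(A)-|A|-3Lj\big)\ \ge\ \frac{uZ_s(A)}B-\frac{6uM}L .\tag{2}$$

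Within a generation $X$ moves by at most $u$. So at all times in the first two phases, and after any abandonment,

$$X\ge-7\sqrt T/L\quad\text{on all of }\mathfrak J.\tag{3}$$

If $Z_s(A)$ ever reaches $H$, then by (2) $X(\tau)$ is frozen at a value of at least $2uML\ge L\sqrt T$.

Put $\Lambda=36L^{10}$, so that $\Lambda\ge2H/g$. Call $\tau$ *safe* if $A(\tau)$ contains more than $\Lambda$ prolific founders. In that case $Z_m(A(\tau))\ge H$. Hence every safe plan ends the second phase with $X(\tau)\ge L\sqrt T$.

*The third phase is a tournament.* Put

$$r=\lceil L^{1/3}\rceil,\qquad q=\lfloor M^{1/r}\rfloor,\qquad n=\lfloor T(1-1/L)/r\rfloor .$$

Label $q^r$ of the prolific founders, and their sets $F_i$, by the words of length $r$ in $q$ letters. There are $r$ rounds of $n$ periods. In round $k$, each letter $c$ receives independent fair signs $\xi_1(c),\dots,\xi_n(c)$, one per period, with sum $S(c)$. A letter attaining $Y_k=\max_cS(c)$ wins, and only the words with that $k$th letter remain. At the end one word remains; call its set $F^*$. Unused periods have $x_t=0$.

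Safe plans, and plans in no remaining set, receive $x_t=0$. For any other plan $\tau$, consider the remaining words whose sets contain $\tau$ at the start of round $k$. Let $w(c)$ be the fraction of them with $k$th letter $c$, and let $b$ maximize $w$. Counting time from the start of the round, put $\eta=n^{-1/2}$ and

$$W_t(c)=w(c)\prod_{s\le t}\Big(1+\eta\big(\xi_s(c)-\xi_s(b)\big)\Big),\qquad x_t(\tau)=\frac{\sum_cW_{t-1}(c)\,\xi_t(c)}{\sum_cW_{t-1}(c)} .$$

(Thus $\tau$ is made to run a reproductive plan of its own. This is the Prod rule of Cesa-Bianchi, Mansour and Stoltz, Machine Learning, 2007, with a baseline as in Even-Dar, Kearns, Mansour and Wortman, Machine Learning, 2008.)

In period $t$ the total weight is multiplied by $1+\eta(x_t(\tau)-\xi_t(b))$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le\frac12$, every letter $c$ with $w(c)>0$ satisfies

$$\ln w(c)+\eta\big(S(c)-S(b)\big)-4\cdot1\{c\ne b\}\ \le\ \ln\sum_{c'}W_n(c')\ \le\ \eta\Big(\sum_tx_t(\tau)-S(b)\Big).$$

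If $c\ne b$, then $w(c)\le\frac12$, so $4\le6\ln(1/w(c))$. Therefore

$$\sum_tx_t(\tau)\ \ge\ S(c)-7\sqrt n\,\ln(1/w(c)).$$

Let $\tau\in F^*$ be a plan that is not safe. The product of the weights $w(c)$ of the $r$ winning letters is the reciprocal of the number of labelled founders in $A(\tau)$. It is therefore at least $1/\Lambda$. Summing over the rounds, using (3), and including the safe plans, we get

$$\inf_{F^*}X_T\ \ge\ \min\Big(\sum_kY_k,\ L\sqrt T\Big)-7\sqrt n\ln\Lambda-7\sqrt T/L .\tag{4}$$

The last two terms are $O(\sqrt T\,L^{-1/6}\ln L)$.

To estimate the first term, put $z=(2\ln q-4\ln\ln q)^{1/2}$. For large $M$, the standard normal tail beyond $z$ is at least $e^{-z^2/2}/(3z)\ge2(\ln q)/q$. Also $n\ge q^2$. By the Berry–Esseen theorem, the law of $S(c)/\sqrt n$ is within $n^{-1/2}$ of the standard normal law on every half-line. Hence

$$\Pr\big(S(c)\ge z\sqrt n\big)\ge(\ln q)/q,\qquad\text{and so}\qquad\Pr\big(Y_k<z\sqrt n\big)\le1/q.$$

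Since $Y_k\ge S(1)$, the Cauchy–Schwarz inequality gives

$$\mathbf E\min(Y_k,z\sqrt n)\ \ge\ \sqrt n\,\big(z-z/q-q^{-1/2}\big).$$

Now $rz\sqrt n\le\sqrt{2TL}\le L\sqrt T$, so the minimum in (4) is at least $\sum_k\min(Y_k,z\sqrt n)$. Moreover

$$rn\ge T(1-2/L),\qquad rz^2\ge2L-O(L^{1/3}\ln L),\qquad \sqrt r\,(z/q+q^{-1/2})\le1/L .$$

Given that the construction is not abandoned, the expectation of (4) is therefore at least $\sqrt{2TL}-O(\sqrt T\,L^{-1/6}\ln L)$. By (3), allowing for abandonment lowers this by $O(\sqrt{T/L})$.

Finally, outside the recruiting periods $x_t$ has conditional mean zero given the past, and the past determines $p_t$. Hence

$$\mathbf E\sum_t\int x_t\,dp_t\ \le\ mu\cdot\frac2M\ \le\ \frac{2\sqrt T}{L^2}.$$

This proves (1). ▲

The cap $\sqrt T$ in $M$ was needed to make $u\ge1$. To see that it cannot be removed, we construct a family in which a procedure can wait to see which sets are being favored, and then choose one plan lying in all of them.

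Define finite sets $\mathfrak J_1,\mathfrak J_2,\dots$ recursively. Put

$$\phi_n(b)=3nb\,(2n)^b\prod_{i<n}|\mathfrak J_i|,\qquad d_n=\phi_n^{(n)}(1),$$

where $\phi_n^{(h)}$ is the $h$th iterate of $\phi_n$. Let *block* $n$ be a set of $nd_n$ *items*, the blocks being disjoint. Let $\mathfrak J_n$ consist of the subsets of block $n$ with at most $d_n$ items. Put $\mathfrak J^*=\prod_n\mathfrak J_n$, a compact metric space with its Borel sets. Regard a plan $\tau\in\mathfrak J^*$ as a set of items, and put

$$F_v=\{\tau:v\in\tau\},\qquad \mathcal F^*=\{F_v: v\text{ an item}\}.$$

Let $\mathcal F_n$ be the corresponding family on $\mathfrak J_n$.

Each plan contains at most a fraction $1/n$ of block $n$, and $n$ suitable plans cover that block. Hence $K(\mathcal F_n)=n$ and $K(\mathcal F^*)=\infty$.

Let $\nu_n$ be the law of the random subset of block $n$ that contains each item independently with probability $1/(2n)$. By Markov's inequality, $\nu_n(\mathfrak J_n)\ge\frac12$. Let $P_n$ be $\nu_n$ conditioned on $\mathfrak J_n$, and let $P=\prod_nP_n$.

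Given $k$ and positive integers $b(n)$ for $n\ge k$, call a set of items *$b$-sparse* if it has no items in blocks below $k$ and at most $b(n)$ in each block $n\ge k$. The next lemma uses the maximal disjoint family argument of the Erdős–Rado sunflower lemma.

**LEMMA 3.** *Let $D\subset\mathfrak J^*$ be a Borel set with $P(D)\ge1/(k^2+1)$, and put $b'(n)=\phi_n(b(n))$. There is a $b'$-sparse set $I$ such that every $b$-sparse set disjoint from $I$ is contained in some $\tau\in D$.*

PROOF. By inner regularity, $D$ contains a closed set $D'$ of measure at least $\delta=1/(2k^2+2)$. Call a prefix $(\tau_1,\dots,\tau_n)$ *heavy* if the section of $D'$ above it has measure at least $2^{-n}\delta$. The empty prefix is heavy.

For a heavy prefix $\alpha$ of length $n-1$, let $\mathcal C_\alpha$ be the set of $\tau_n$ for which $(\alpha,\tau_n)$ is heavy. By Fubini's theorem, $P_n(\mathcal C_\alpha)\ge2^{-n}\delta$. For $n\ge k$ it follows that $\nu_n(\mathcal C_\alpha)\ge2^{-n-1}\delta\ge e^{-3n}$.

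For $n\ge k$, consider the subsets of block $n$ that have at most $b(n)$ items and lie in no member of $\mathcal C_\alpha$. Take a maximal disjoint family of them, say of $h$ sets. By independence,

$$e^{-3n}\le\nu_n(\mathcal C_\alpha)\le\big(1-(2n)^{-b(n)}\big)^h,$$

so $h\le3n(2n)^{b(n)}$. Let $I$ be the union of all the chosen sets, over all $n\ge k$ and all heavy $\alpha$ of length $n-1$. Then $I$ is $b'$-sparse.

Let $W$ be $b$-sparse and disjoint from $I$. By maximality, every heavy prefix can be extended to a heavy prefix whose next coordinate contains the part of $W$ in the next block. This produces a plan $\tau\supset W$ all of whose prefixes are heavy. Each prefix extends to a point of the closed set $D'$, so $\tau\in D'$. ▲

**THEOREM 2.** *For all $T\ge4$ and $n\ge1$,*

$$V_T(\mathcal F_n)\ \le\ V_T(\mathcal F^*)\ \le\ \tfrac12\sqrt{T\ln T}+C\sqrt T\,(\ln T)^{-1/7}.$$

*Consequently, if $K\ge2$ is an integer or $K=\infty$, the infimum of $V_T$ over all families of index $K$ is*

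$$\sqrt{(T/2)\ln M}+O\big(\sqrt T\,(\ln M)^{-1/7}\big),\qquad M=\min(K,\sqrt T).$$

PROOF. An environment on $\mathfrak J_n$ lifts to $\mathfrak J^*$, and the measures $p_t$ project back. This gives the first inequality.

For the second, put

$$k=\lceil\sqrt{T\ln T}\,\rceil,\qquad \ell=\lceil T/k\rceil,\qquad t_s=\min(s\ell,T)\quad(0\le s\le k).$$

At time $t_s$ the following are known:

$$\gamma_s=\int G_{t_s}\,dP,\qquad D_s=\{\tau:G_{t_s}(\tau)\le\gamma_s+1\}.$$

By Markov's inequality, $P(D_s)\ge1/(T+1)\ge1/(k^2+1)$. Put $b_s(n)=\phi_n^{(k-s)}(1)$. For $1\le s\le k$, Lemma 3 supplies a $b_{s-1}$-sparse set $I_s$, chosen as a function of $D_s$, such that

$$\text{every }b_s\text{-sparse set disjoint from }I_s\text{ is contained in a member of }D_s.\tag{5}$$

With $I_0=\emptyset$, (5) also holds for $s=0$, because $D_0=\mathfrak J^*$ and $b_0(n)\le d_n$ for $n\ge k$.

The set $I_s\setminus I_{s-1}$ is $b_{s-1}$-sparse and misses $I_{s-1}$. So at time $t_s$ we can choose a plan $\tau^s\in D_{s-1}$ containing it. Let $\sigma_s$ be the procedure that uses $P$ through period $t_s$ and follows $\tau^s$ afterwards. Since $G_{t_s}(\tau^s)\le\gamma_{s-1}+1+\ell$ and $\gamma_{s-1}\le\gamma_s$, its total rank is

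$$\gamma_s+G_T(\tau^s)-G_{t_s}(\tau^s)\ \ge\ G_T(\tau^s)-\ell-1 .\tag{6}$$

Add $k$ further procedures, each following a fixed plan, with the plans chosen to cover all blocks below $k$. For every item $v$, one of these $2k$ procedures earns at least $\inf_{F_v}G_T-\ell-1$. There are three cases.

- If $v$ lies in a block below $k$, one of the fixed plans belongs to $F_v$.
- If $v$ lies in some $I_s$, take the least such $s$. Then $\tau^s\in F_v$, and (6) applies.
- Otherwise (5), applied to $\{v\}$ with $s=k$, shows that $F_v$ meets $D_k$. Then $\inf_{F_v}G_T\le\gamma_k+1$, and $\sigma_k$ earns $\gamma_k$.

Combining the $2k$ procedures as in the remark after Lemma 1 gives

$$V_T(\mathcal F^*)\ \le\ \sqrt{(T/2)\ln2k}+\ell+1\ =\ \tfrac12\sqrt{T\ln T}+O\Big(\sqrt T\,\frac{\ln\ln T}{\sqrt{\ln T}}\Big).$$

For the last assertion, the lower bound is Theorem 1. The upper bound is Lemma 1(i) when $K\le\sqrt T$, and the inequality just proved otherwise. ▲

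The opening question can now be answered in three forms.

**COROLLARY.** (i) *If $2\le K\le\sqrt T$, then $0\le U_T-V_T\le C\sqrt T(\ln K)^{-1/7}$ for every family of index $K$. If instead $T=\lceil n^\alpha\rceil$ with $0<\alpha<2$ fixed, then $V_T(\mathcal F_n)/U_T(\mathcal F_n)\to\sqrt{\alpha/2}$ as $n\to\infty$.*

(ii) *For every family, either $K<\infty$ and a reproductive plan for each horizon achieves loss $O(\sqrt T)$, with constant depending on $K$; or $K=\infty$ and*

$$\liminf_{T\to\infty}\frac{V_T}{\sqrt{T\ln T}}\ \ge\ \frac12 .$$

*For $\mathcal F^*$ the limit is exactly $\frac12$, although $U_T(\mathcal F^*)=T$.*

(iii) *For every horizon $T$ and every procedure $\sigma$ there is a distribution $P_0$ such that, for all nonempty measurable $F\subset\mathfrak J$,*

$$\sup_EN_E(\sigma,F)\ \ge\ \sqrt{\frac T2\,\ln\min\Big(\frac1{P_0(F)},\sqrt T\Big)}-C\sqrt T .$$

PROOF. Parts (i) and (ii) combine Lemma 1 with the two theorems.

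For (iii), Theorem 1 gives an absolute constant $C_1$ such that every family satisfies $\frac12\ln M\le(V_T/\sqrt T+C_1)^2$. For $h=1,2,\dots$, let $\mathcal G_h$ consist of the sets $F$ with $\sup_EN_E(\sigma,F)\le h\sqrt T$. If $\mathcal G_h$ is nonempty, then $V_T(\mathcal G_h)\le h\sqrt T$. So at least one of $\frac12\ln\sqrt T$ and $\frac12\ln K(\mathcal G_h)$ is at most $(h+C_1)^2$.

When the latter is, choose a distribution $Q_h$ giving each member of $\mathcal G_h$ mass at least $1/(2K(\mathcal G_h))$. In all other cases choose $Q_h$ arbitrarily. Put $P_0=\sum_h2^{-h}Q_h$. For $F\in\mathcal G_h$,

$$\tfrac12\ln\min\big(1/P_0(F),\sqrt T\big)\ \le\ (h+C_1)^2+(h+1)/2\ \le\ (h+C_1+1)^2 .$$

Take the least $h$ with $F\in\mathcal G_h$. Then $(h-1)\sqrt T\le\sup_EN_E(\sigma,F)$, and (iii) follows. ▲

These results concern finite horizons, and they do not address Holland's infinite-horizon notion of a good plan. The exponent $1/7$ has not been optimized, and Theorem 1 is informative only for large $M$. The sets $\mathfrak J_n$ are of tower size, and I do not know how small a family of index $K$ can be and still attain the lower bound when $T$ is much less than $K^2$.
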